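\documentclass[10pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cost}{\mathcal C}
\newcommand{\K}{\mathscr C}
\newcommand{\Leb}{\mathscr L}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\it Step~#1.} \emph{#2}\par\noindent\ignorespaces}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{thmA}{Theorem A}

\begin{document}

\title[A short proof of the continuity of the relativistic total cost]{A short proof of the continuity of the total cost for relativistic cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Louet, Pratelli and Zeisler proved that, for a relativistic cost and an absolutely continuous initial measure, the minimal transport cost depends continuously on time, and that at supercritical times the optimal plan avoids the velocities at which the cost has infinite slope. We give a short, self-contained proof of both facts. The Chain Lemma, on which the original argument rests, is replaced by an explicit formula that completes a partial transport plan.
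\end{abstract}

\maketitle

\section{Introduction}

This note is about mass transport under a speed limit. Given two probability measures $\mu\neq\nu$ on $\R^d$ with compact support, let $\Pi(\mu,\nu)$ be the set of \emph{transport plans}, the measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. The transport problem asks for a plan that minimizes the integral of a given l.s.c.\ cost function; see~\cite{vil} for the general theory.

A \emph{relativistic cost function} has the form $c_t(x,y)=h\big(\frac{y-x}t\big)$, where $t>0$ is the available time, and $h$ is strictly convex and bounded on a convex body $\K$ of admissible velocities and infinite elsewhere (Definition~\ref{defcost}). The model is Brenier's relativistic heat cost~\cite{Br,McP}, for which $\K$ is the closed unit ball and $h(v)=1-\sqrt{1-|v|^2}$ on $\K$. We write
\[
\Cost_t(\gamma)=\iint c_t(x,y)\,d\gamma(x,y)\,,\qquad
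\Cost(t)=\min\big\{\Cost_t(\gamma):\,\gamma\in\Pi(\mu,\nu)\big\}\,,
\]
and we call $T=\inf\{t:\,\Cost(t)<+\infty\}\in(0,+\infty)$ the \emph{critical time}.

Bertrand and Puel~\cite{bp} introduced this class of costs. They showed that $\Cost$ is finite, non-increasing and right-continuous on $[T,+\infty)$, and that the optimal plan for $t>T$ is unique if $\mu$ is absolutely continuous with respect to the Lebesgue measure $\Leb$. Bertrand, Pratelli and Puel~\cite{bpp} then studied the \emph{highly relativistic} costs, those for which the slope of $h$ is infinite on all of $\partial\K$. For these they proved that velocities in $\partial\K$ are almost never used when $t>T$ and $\mu\ll\Leb$, and that $\Cost$ is continuous when $\mu$ has a bounded density. The general result, which we reprove here, is due to Louet, Pratelli and Zeisler.

\begin{thmA}[\cite{lpz}]
Let $c_t$ be a relativistic cost function, and let $\mu\neq\nu$ be compactly supported probability measures on $\R^d$ with $\mu\ll\Leb$. Then:
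\begin{itemize}
\item[(i)] $\Cost$ is continuous on $[T,+\infty)$.
\item[(ii)] If $t>T$ and $\gamma_t$ is optimal for $c_t$, then $\gamma_t\big(\big\{(x,y):\,\frac{y-x}t\in\Theta\big\}\big)=0$, where
\[
\Theta=\big\{v\in\partial\K:\,D_{-v}h(v)=-\infty\big\}\,,\qquad
D_{-v}h(v)=\lim_{s\searrow0}\frac{h((1-s)v)-h(v)}s\,.
\]
\end{itemize}
\end{thmA}

A Lorentzian counterpart of~(ii) was later obtained by Kell and Suhr~\cite[Theorems~2.8 and~2.12]{ks}. It goes through a solution of the dual problem, which they construct when $\mu$ has connected support. We know of no earlier proof of Theorem~A in full generality other than that of~\cite{lpz}.

Our general strategy comes from~\cite{bpp,lpz}. One cuts an optimal plan into small pieces and, in each piece, moves the starting points towards their targets. This leaves a little mass unmatched, which is then transported with the help of a plan $\gamma'$ that is admissible for a shorter time. In those papers the last step relies on the Chain Lemma, which reroutes mass along chains formed from the two plans. In the proof of~(i) in~\cite{lpz}, the chains issuing from one piece may run through the others, and this forces further corrections.

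The point of this note is that no chains are needed if one discards \emph{the same fraction $\eps$ of every piece}. The unmatched measures then give each small cube exactly the same mass as $\eps\mu$ and $\eps\nu$ do, so they can be coupled by copying $\eps\gamma'$ from cube to cube. The way of moving the starting points can be simplified as well: we use a translation for~(i), and the first-return map of a translation for~(ii). As a result, one fixed grid serves for the whole proof. We need no disintegration, measurable selection or composition of plans, and the analysis of directional derivatives in~\cite{lpz} reduces to a convexity inequality. Neither the strict convexity of $h$ nor its continuity up to $\partial\K$ is used.

The individual tools are classical. Formula~\eqref{block} is an adaptation of the block approximation of a plan, as in~\cite[Definition~2.9]{cdps}. Restoring a constraint by mixing in a small amount of a strictly feasible point is the usual way to exploit Slater's condition in convex programming. First-return maps go back to Poincar\'e and Kakutani~\cite{kak}. The monotone convergence argument that closes the proof of~(ii) is taken from~\cite{lpz}.

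Section~\ref{secprel} contains the notation and two lemmas. Parts~(i) and~(ii) are proved, independently of each other, in Sections~\ref{seccont} and~\ref{secslope}.

\section{Notation and two preliminary lemmas}\label{secprel}

All measures are finite, positive and Borel. For a measure $\xi$ on $\R^d\times\R^d$, we denote by $\|\xi\|$ its mass, by $\pi_1\xi$ and $\pi_2\xi$ its marginals, by $\xi|_B$ its restriction to a set $B$, and by $\Cost_t(\xi)$ the integral of $c_t$ with respect to $\xi$. From transport theory we only use that $\Pi(\mu,\nu)$ is weakly compact and that the integral of a nonnegative l.s.c.\ cost is weakly l.s.c., so that optimal plans exist~\cite[Chapter~4]{vil}.

\begin{definition}\label{defcost}
Let $\K\subseteq\R^d$ be a compact convex neighborhood of the origin. Let $h:\R^d\to[0,+\infty]$ be l.s.c., strictly convex and bounded on $\K$, equal to $+\infty$ outside $\K$, and zero at the origin. The functions $c_t(x,y)=h\big(\frac{y-x}t\big)$, $t>0$, are called \emph{relativistic cost functions}. We set $M=\sup_\K h$.
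\end{definition}

Lower semicontinuity is a standing requirement on cost functions in~\cite{lpz} too. Since $h$ is convex and minimal at $0$, it is non-decreasing along rays from the origin. Hence $c_t$ and $\Cost(t)$ are non-increasing in $t$. Moreover, $\Cost_t(\xi)$ is finite exactly when $y-x\in t\K$ for $\xi$-a.e.\ $(x,y)$, and in that case $\Cost_t(\xi)\leq M\|\xi\|$.

The first lemma estimates the cost of a pair with displacement $v$ after its starting point has been moved by $sw$.

\begin{lemma}\label{convex}
If $v\in\K$, $2v-w\in\K$ and $0<s<1/2$, then
\begin{align}
h\Big(\frac{v-sw}{1-s}\Big)&\leq h(v)+2Ms\,,\label{conv1}\\
h(v-sw)&\leq h\big((1-s)v\big)+Ms\,.\label{conv2}
\end{align}
\end{lemma}
\begin{proof}
Put $u=2v-w$ and $\lambda=\frac{1-2s}{1-s}$, so that $1-2s\leq\lambda\leq1-s$. Both inequalities follow from $h\geq0$, $h(u)\leq M$ and the convexity of $h$, applied to
\[
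\frac{v-sw}{1-s}=\lambda v+(1-\lambda)u\,,\qquad v-sw=(1-s)(\lambda v)+su\,.\qedhere
\]
\end{proof}

We now fix the objects used to study a given time $t_0>T$. Replacing $h$ by $h(\cdot/t_0)$ and $\K$ by $t_0\K$, we may assume that $t_0=1>T$. Let $\gamma$ be an optimal plan for $c_1$. Set $\eta=(1-T)/3$. Since $1-2\eta>T$, there is a plan $\gamma'\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{slack}
y-x\in(1-2\eta)\K\qquad\text{for $\gamma'$-a.e.\ }(x,y)\,.
\end{equation}
Partition $\R^d$ by a grid of equal half-open cubes, and call \emph{block} a product $P\times Q$ of two of them. As $\K$ is a neighborhood of $0$, we can take the grid so fine that
\begin{equation}\label{grid}
(y-x)-(y'-x')\in\eta\K\qquad\text{whenever $(x,y)$ and $(x',y')$ lie in the same block.}
\end{equation}
By compactness of the supports, $\gamma$ charges only finitely many blocks $B_i=P_i\times Q_i$. Let $\gamma_i=\gamma|_{B_i}$, let $m_i>0$ be its mass, and let $\mu_i$ and $\nu_i$ be its marginals. Finally, pick any $(x_i,y_i)\in B_i$ and set $w_i=2(y_i-x_i)$. By~\eqref{grid} and $2\eta<1$, the displacement $v=y-x$ satisfies
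\begin{equation}\label{direction}
v\in\K\quad\text{and}\quad 2v-w_i\in\K\qquad\text{for $\gamma_i$-a.e.\ }(x,y)\,,
\end{equation}
which are the assumptions of Lemma~\ref{convex}.

\begin{lemma}[Completion Lemma]\label{completion}
Let $0<\eps<1$, and for each $i$ let $\xi_i$ be a measure with
\[
\pi_1\xi_i\leq\mu_i\,,\qquad\pi_2\xi_i\leq\nu_i\,,\qquad\|\xi_i\|\geq(1-\eps)m_i\,.
\]
Then $\Cost(t)\leq\sum_i\Cost_t(\xi_i)+M\eps$ for every $t\geq1-\eta$.
\end{lemma}
\begin{proof}
After multiplying each $\xi_i$ by a constant in $(0,1]$, which does not raise its cost, we may assume that $\|\xi_i\|=(1-\eps)m_i$ for all $i$. Consider the unmatched measures
\[
\mu_\rem=\sum_i(\mu_i-\pi_1\xi_i)\,,\qquad\nu_\rem=\sum_i(\nu_i-\pi_2\xi_i)\,.
\]
The $i$-th terms of these sums are positive, have mass $\eps m_i$, and are concentrated on $P_i$ and $Q_i$ respectively. Therefore
\begin{equation}\label{cubes}
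\mu_\rem(P)=\eps\mu(P)\,,\qquad\nu_\rem(Q)=\eps\nu(Q)
\end{equation}
for all cubes $P,Q$ of the grid. Summing over the blocks charged by $\gamma'$, we can thus define
\begin{equation}\label{block}
\xi'=\sum_{P\times Q}\eps\,\gamma'(P\times Q)\;\frac{\mu_\rem|_P}{\mu_\rem(P)}\otimes\frac{\nu_\rem|_Q}{\nu_\rem(Q)}\,.
\end{equation}
Since $\sum_Q\gamma'(P\times Q)=\mu(P)$ and $\sum_P\gamma'(P\times Q)=\nu(Q)$, the marginals of $\xi'$ are $\mu_\rem$ and $\nu_\rem$ by~\eqref{cubes}. Hence $\xi'+\sum_i\xi_i\in\Pi(\mu,\nu)$. By~\eqref{slack} and~\eqref{grid}, every pair $(x,y)$ in a block charged by $\gamma'$ satisfies $y-x\in(1-2\eta)\K+\eta\K\subseteq t\K$. So $\Cost_t(\xi')\leq M\|\xi'\|=M\eps$.
\end{proof}

\section{The total cost is continuous}\label{seccont}

For part~(i) we translate the starting points of each $\gamma_i$, and keep only the mass that still fits under $\mu_i$.

\begin{proof}[Proof of Theorem~A, part~(i)]
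Right continuity is known from~\cite{bp}; we include the standard argument. Let $t_n\searrow t\geq T$, and let $\zeta$ be a weak limit point of optimal plans for the times $t_n$. If $\tau>t$, then $c_\tau\leq c_{t_n}$ for large $n$, so $\Cost_\tau(\zeta)\leq\lim_n\Cost(t_n)$. As $\tau\searrow t$, Fatou's Lemma and the lower semicontinuity of $h$ give $\Cost(t)\leq\Cost_t(\zeta)\leq\lim_n\Cost(t_n)\leq\Cost(t)$.

It remains to prove left continuity at the time $1>T$, in the setting of Section~\ref{secprel}. Let $\rho_i$ be the density of $\mu_i$. For $0<s<\eta$, let $\xi_i$ be the image of the measure
\[
\min\bigg\{1,\frac{\rho_i(x+sw_i)}{\rho_i(x)}\bigg\}\,d\gamma_i(x,y)
\]
under the map $(x,y)\mapsto(x+sw_i,y)$. Then $\pi_2\xi_i\leq\nu_i$, while $\pi_1\xi_i$ has density $\min\{\rho_i(\cdot-sw_i),\rho_i\}\leq\rho_i$. By~\eqref{direction} and~\eqref{conv1},
\[
\Cost_{1-s}(\xi_i)\leq\iint h\Big(\frac{y-x-sw_i}{1-s}\Big)\,d\gamma_i(x,y)\leq\Cost_1(\gamma_i)+2Ms\,m_i\,.
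\]
Translations are continuous in $L^1$, so $\|\xi_i\|\to m_i$ as $s\searrow0$. Fix $0<\eps<1$. As there are finitely many indices $i$, Lemma~\ref{completion} applies for all sufficiently small $s$, and it yields
\[
\Cost(1)\leq\Cost(1-s)\leq\Cost(1)+2Ms+M\eps\,.
\]
We conclude by letting $s\searrow0$ and then $\eps\searrow0$.
\end{proof}

\section{Optimal plans avoid the velocities with infinite slope}\label{secslope}

For part~(ii) we must move starting points by at least a fixed multiple of $\delta$, while losing a mass of order $\delta$ only. A translation may lose much more than that, because the densities need not be regular. We therefore repeat the translation until each point lands again in the set it started from.

\begin{proof}[Proof of Theorem~A, part~(ii)]
We work in the setting of Section~\ref{secprel}, with $\gamma$ the given optimal plan, and we write $v=y-x$ throughout. For $v\in\K$ and $0<s<1$ let
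\[
\Delta_s(v)=h(v)-h\big((1-s)v\big)\in[0,h(v)]\,.
\]
This quantity is non-decreasing in $s$. By convexity, the quotient $\Delta_s(v)/s$ is non-increasing in $s$, and for $v\in\Theta$ it tends to $+\infty$ as $s\searrow0$. Suppose, for a contradiction, that $\gamma_i(\{v\in\Theta\})>0$ for some $i$, and set $w=w_i$. Since $2v\notin\K$ for $v\in\partial\K$, \eqref{direction} shows that $w\neq0$.

\step{I}{A part of $\gamma_i$ on which moving along $w$ lowers the cost.}
Choose first a small $0<\ell<1/2$, and then a ball $U$ of diameter $\ell|w|$, so that $\gamma_i$ charges the set
\[
\Gamma=\big\{(x,y):\,x\in U,\ v\in\Theta,\ \Delta_\ell(v)\geq2M\ell\big\}\,.
\]
Let $\rho$ be the density of $\pi_1(\gamma_i|_\Gamma)$, and take $\kappa>0$ such that the Borel set $E=\{x\in U:\,\rho(x)\geq\kappa\}$ has positive Lebesgue measure. Let $\sigma$ be the measure $\gamma_i|_\Gamma$ multiplied by $\kappa/\rho(x)$ for $x\in E$, and by $0$ for $x\notin E$. Then
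\[
0\neq\sigma\leq\gamma_i|_\Gamma\,,\qquad\pi_1\sigma=\kappa\Leb|_E\,.
\]
On $\Gamma$ we have $\Delta_s(v)\geq2Ms$ for all $s\leq\ell$. Hence, by~\eqref{direction} and~\eqref{conv2}, $\sigma$-a.e.\ pair satisfies
\begin{equation}\label{gain}
h(v)-h(v-sw)\geq\Delta_s(v)-Ms\geq\tfrac12\Delta_s(v)\geq\tfrac12\Delta_\delta(v)\qquad\text{for all }0<\delta\leq s\leq\ell\,.
\end{equation}

\step{II}{The first-return map.}
Fix $0<\delta<\ell$, and let $F$ be the set of points $x\in E$ such that $x+n\delta w\notin E$ for every integer $n\geq1$. The sets $F+n\delta w$, for integers $0\leq n\leq1/\delta$, are pairwise disjoint and contained in $U+[0,1]w$. Thus
\begin{equation}\label{loss}
\Leb(F)\leq A\delta\,,\qquad\text{where }A=\Leb\big(U+[0,1]w\big)\,.
\end{equation}
For $x\in E\setminus F$, let $n(x)$ be the least $n\geq1$ with $x+n\delta w\in E$, and set $R(x)=x+n(x)\delta w$. Both $x$ and $R(x)$ lie in $U$, so
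\begin{equation}\label{jump}
\delta\leq n(x)\delta\leq\ell\,.
\end{equation}
The map $R$ is injective, because $x$ is the first point of $E$ in the sequence $R(x)-\delta w,\,R(x)-2\delta w,\dots$ It is also a translation on each of the Borel sets $\{n(x)=k\}$. Therefore $R_\#(\Leb|_{E\setminus F})=\Leb|_{R(E\setminus F)}\leq\Leb|_E$.

\step{III}{The competitor and its cost.}
In $\sigma$, discard the pairs with $x\in F$ and replace every other pair $(x,y)$ by $(R(x),y)$. Call $\tilde\sigma$ the resulting measure. Clearly $\pi_2\tilde\sigma\leq\pi_2\sigma$, and Step~II gives $\pi_1\tilde\sigma\leq\pi_1\sigma$ and, by~\eqref{loss}, $\|\tilde\sigma\|\geq\|\sigma\|-\kappa A\delta$. A pair that is moved saves at least $\frac12\Delta_\delta(v)$, by~\eqref{gain} and~\eqref{jump}. A pair that is discarded saves $h(v)\geq\Delta_\delta(v)$. Hence
\[
\Cost_1(\tilde\sigma)\leq\Cost_1(\sigma)-\frac12\iint\Delta_\delta(y-x)\,d\sigma(x,y)\,.
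\]
For small $\delta$ we can apply Lemma~\ref{completion} with $t=1$, $\eps=\kappa A\delta/m_i$, $\xi_i=\gamma_i-\sigma+\tilde\sigma$, and $\xi_j=\gamma_j$ for $j\neq i$. It gives $\Cost(1)\leq\Cost_1(\gamma)-\Cost_1(\sigma)+\Cost_1(\tilde\sigma)+M\eps$. Since $\Cost_1(\gamma)=\Cost(1)<+\infty$, we obtain
\[
\iint\frac{\Delta_\delta(y-x)}\delta\,d\sigma(x,y)\leq\frac{2M\kappa A}{m_i}\,.
\]
Neither $\sigma$ nor the right-hand side depends on $\delta$. As $\delta\searrow0$, the integrand increases to $+\infty$ at every point of $\Gamma$. Since $\sigma$ is nonzero and concentrated on $\Gamma$, this contradicts the Monotone Convergence Theorem.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bpp} J. Bertrand, A. Pratelli, M. Puel, \emph{Kantorovich potentials and continuity of total cost for relativistic cost functions}, J. Math. Pures Appl. \textbf{110} (2018), 93--122.

\bibitem{bp} J. Bertrand, M. Puel, \emph{The optimal mass transport problem for relativistic costs}, Calc. Var. Partial Differential Equations \textbf{46} (2013), 353--374.

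\bibitem{Br} Y. Brenier, \emph{Extended Monge--Kantorovich theory}, in: Optimal Transportation and Applications (Martina Franca, 2001), Lecture Notes in Math. \textbf{1813}, Springer, 2003, 91--121.

\bibitem{cdps} G. Carlier, V. Duval, G. Peyr\'e, B. Schmitzer, \emph{Convergence of entropic schemes for optimal transport and gradient flows}, SIAM J. Math. Anal. \textbf{49} (2017), 1385--1418; arXiv:1512.02783.

\bibitem{kak} S. Kakutani, \emph{Induced measure preserving transformations}, Proc. Imp. Acad. Tokyo \textbf{19} (1943), 635--641.

\bibitem{ks} M. Kell, S. Suhr, \emph{On the existence of dual solutions for Lorentzian cost functions}, arXiv:1808.04393 (2018).

\bibitem{lpz} J. Louet, A. Pratelli, F. Zeisler, \emph{On the continuity of the total cost in the mass transport problem with relativistic cost functions}, arXiv:1612.06229 (2016).

\bibitem{McP} R. J. McCann, M. Puel, \emph{Constructing a relativistic heat flow by transport time steps}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{26} (2009), 2539--2580.

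\bibitem{vil} C. Villani, \emph{Optimal Transport: Old and New}, Grundlehren Math. Wiss. \textbf{338}, Springer, 2009.

\end{thebibliography}

\end{document}
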